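\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cl}[1]{\mathrm{#1}}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}

\title{Unpredictable Sequences Are Computably Random\\ up to Density Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Imagine that no algorithm can outguess a forecaster on some infinite
  sequence of outcomes. Must the sequence be random with respect to
  the forecasts? Ville showed that it need not be. In this work we
  determine how far from random it is. We take arbitrary rational
  forecasts over a finite alphabet and edit the outcomes, keeping the
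  forecasts fixed, so that no computable gambler who sees both the
  original and the edited past gets rich. We show that the least upper
  frequency of edits equals the supremum of the advantages of
  computable predictors. A single edited sequence attains this minimum
  along all computable selection rules at once. Hence the collectives
  of von Mises and Church, and more generally the calibrated sequences
  of Dawid, are exactly the sequences that can be made random in this
  sense by edits of frequency zero along every selection rule. The
  same holds in polynomial time. For partial algorithms we prove the
  case of zero advantage without selection. It follows that eight
  classical notions of randomness for binary sequences fall into
  exactly three classes modulo density zero. As an example, every
  Martin-L\"of random point of a stationary ergodic measure is, up to
  density zero, random for the forecasts issued on it by the
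  Prediction by Partial Matching (PPM) measure.
  \\
  \textbf{Keywords}: algorithmic randomness; collectives; calibration;
  prequential principle; universal prediction
  \\
  \textbf{MSC 2020}: 03D32, 62M20, 94A29
\end{abstract}

\section{Introduction}

A forecaster watches outcomes $x_1,x_2,\ldots$ from a finite alphabet
and, before each $x_n$, announces a probability distribution $r_n$ for
it. There are two classical ways to check such forecasts against a
single sequence. Both obey the weak prequential principle \cite{DV},
that is, they use only the forecasts issued and the outcomes observed.
The first way is to count. Looking at the past, we select some moments
or guess some outcomes, and we compare the resulting frequencies with
the announced probabilities. For constant forecasts this leads to the
collectives of von Mises \cite{Mises} and Church \cite{Church}, and for
general forecasts to the calibration of Dawid \cite{Dawid}. The second
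way is to gamble at the announced odds and to reject the forecasts if
the capital is unbounded. This leads to computable randomness
\cite{Ville,Schnorr}.

It is well understood that randomness implies good frequencies. For
instance, D\k{e}bowski and Steifer \cite{DS} showed that on a
Martin-L\"of random point of a stationary ergodic measure no computable
method of guessing beats the unpredictability rate. They also showed
that the guesses induced by the PPM measure attain this rate. The
converse implication fails already for a fair coin. Ville \cite{Ville}
constructed a collective on which a gambler gets rich, and van
Lambalgen \cite{vL} and Shen \cite{Shen} obtained further examples by
tossing coins whose biases vanish slowly. We may still ask what
unpredictability does say about a sequence. Is every collective merely
a random sequence that has been slightly tampered with?

The closest earlier result is due to Greenberg, Miller, Shen, and
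Westrick \cite{GMSW}. They proved that a binary sequence has effective
dimension one if and only if it differs from a Martin-L\"of random
sequence on a set of density zero. They also found the worst-case
distance to randomness for each dimension. Their hypothesis concerns
Kolmogorov complexity, and their proof uses a universal test. Neither
is available for our question, since a collective may have effective
dimension zero \cite{Merkle} and there is no universal computable
gambler.

In this paper we answer the question by an identity. We keep the
forecasts, assumed rational, and replace the outcomes $x_n$ by edited
outcomes $y_n$. We call $y$ prequentially random if no computable
gambler who knows the past of both $x$ and $y$ gets rich by betting on
$y$ at the odds $r_n$. We will show that for all forecasts and outcomes,
\begin{align}
  \label{Identity}
  \min_{y}\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\ind{x_t\ne y_t}
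  =\sup_{f}\limsup_{n\to\infty}\frac1n\sum_{t=1}^n
  \bigl[\ind{x_t\in f_t}-r_t(f_t)\bigr].
\end{align}
Here $y$ runs over prequentially random sequences, and $f$ runs over
computable predictors, which name a set of letters $f_t$ before seeing
$x_t$. Moreover, one sequence $y$ attains the corresponding minimum
along every computable selection rule. For a fair coin, the right-hand
side is one half minus the best error rate of guessing. Thus
(\ref{Identity}) gives an operational meaning to the predictability
studied by Fortnow and Lutz \cite{FL}. A duality of a similar flavor,
in which the forecasts are moved and the target is calibration, is
known up to constant factors \cite{BGHN}.

When the right-hand side vanishes along all selection rules, we obtain
an exact description of collectives and of calibrated sequences. They
are the prequentially random sequences altered on a set of moments that
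is negligible for every selection rule. So every counterexample of
Ville's kind is a slight tampering. The same description holds for
polynomial-time strategies, whose counting and gambling notions were
compared in \cite{AMWZ}. Partial computable strategies require another
argument, and for them we show that if the right-hand side of
(\ref{Identity}) is zero then so is the left-hand side, and conversely.
Together with \cite{GMSW,MMNRS}, these results sort three classical
notions of stochasticity and five notions of randomness into exactly
three classes modulo density zero.

Several of our tools are borrowed. The rule by which we edit one letter
is essentially the online tampering of Etesami, Mahloujifar, and
Mahmoody \cite{EMM}, a relative of Talagrand's inductive proof of
concentration of measure \cite{Talagrand}. Sorting moments by the
pattern of rules that select them comes from Ville \cite{Ville}. Adding
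gamblers one at a time with small weights, and disposing of a partial
gambler by making it diverge, are standard devices
\cite[Section 7.4]{Nies}. The main difficulty is to bound the frequency
of edits at all times while gamblers are being added. The edits depend
on the moments of addition, which no single predictor knows.

The rest of the paper has two parts. Section \ref{secPrelim} sets up
notation (Subsection \ref{secNotation}), predictors (Subsection
\ref{secPredictors}), and randomness (Subsection \ref{secRandomness}),
and states the results that we quote (Subsection \ref{secKnown}).
Section \ref{secMain} treats editing against one gambler (Subsection
\ref{secEditing}), the main identity (Subsection \ref{secDistance}),
collectives (Subsection \ref{secCollectives}), partial strategies
(Subsection \ref{secPartial}), the three classes (Subsection
\ref{secThree}), and universal codes such as PPM (Subsection
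\ref{secCoding}).

\section{Preliminaries}
\label{secPrelim}

This section introduces the strategies that count and the strategies
that gamble, and collects the facts that we take from the literature.

\subsection{Notation}
\label{secNotation}

Let $\X$ be a finite ordered alphabet of $D\ge2$ letters. We write
$x_1^n=(x_1,\ldots,x_n)$, we denote the length of a string $v$ by
$|v|$, and $w\preceq v$ means that $w$ is a prefix of $v$. A
\emph{forecast} is a probability distribution $r$ on $\X$ with rational
values. For a function $g$ on $\X$ we put $r(g):=\sum_u r(u)g(u)$.
Subsets of $\X$ are identified with their indicators.

A \emph{record} is an infinite sequence $(r_1,x_1,r_2,x_2,\ldots)$ of
forecasts $r_n$ and outcomes $x_n\in\X$. Nothing is assumed about how
it was produced. The \emph{history} at time $n$ is
\begin{align}
  H_n:=(r_1,x_1,\ldots,r_{n-1},x_{n-1},r_n).
\end{align}
The record is usually fixed and omitted from the notation. We put
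$z^+:=\max\{z,0\}$, and we often use the inequalities
\begin{align}
  \label{Log}
  z-z^2\le\ln(1+z)\le z\qquad\text{for } z\ge-1/2.
\end{align}

\subsection{Predictors and calibration}
\label{secPredictors}

We need three kinds of total computable functions of the history. A
\emph{selection rule} $\sigma$ maps $H_n$ to $\sigma_n\in\{0,1\}$. A
\emph{predictor} $f$ maps $H_n$ to a set $f_n\subset\X$. A \emph{score}
$\phi$ maps $H_n$ to a function $\phi_n:\X\to[0,1]\cap\mathbb{Q}$. Thus
every predictor is a score. A predictor that always names a single
letter is called a \emph{guesser}. We put
\begin{align}
  S_\sigma(n):=\sum_{t=1}^n\sigma_t,\qquad
  A_\sigma(\phi,n):=\sum_{t=1}^n\sigma_t\bigl[\phi_t(x_t)-r_t(\phi_t)\bigr].
\end{align}
A rule $\sigma$ is \emph{infinite} if $S_\sigma(n)\to\infty$ on the given
record.

\begin{Definition}[advantage and distance]
  For an infinite rule $\sigma$ and a sequence $y\in\X^{\mathbb{N}}$, let
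  $Z_\sigma(y_1^n):=\sum_{t=1}^n\sigma_t\ind{x_t\ne y_t}$ and
  \begin{align}
    a_\sigma:=\sup_f\limsup_{n\to\infty}\frac{A_\sigma(f,n)}{S_\sigma(n)},
    \qquad
    d_\sigma(x,y):=\limsup_{n\to\infty}\frac{Z_\sigma(y_1^n)}{S_\sigma(n)},
  \end{align}
  where the supremum is over all predictors. For the rule that selects
  every moment, we drop the subscript and write $A$, $Z$, $a$, and $d$.
\end{Definition}

The empty predictor shows that $a_\sigma\ge0$. Scores are no stronger
than predictors.

\begin{Proposition}[rounding]
  \label{propRounding}
  For every infinite rule $\sigma$ and every score $\phi$, we have
  $\limsup_n A_\sigma(\phi,n)/S_\sigma(n)\le a_\sigma$.
\end{Proposition}
\begin{proof}
  Consider the predictors $\{u:\phi_t(u)\ge l/L\}$ for $l=1,\ldots,L$.
  The difference between $\phi_t$ and their average takes values in
  $[0,1/L]$. Hence the upper limit is at most $a_\sigma+1/L$ for each $L$.
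\end{proof}

\begin{Definition}[calibration, cf.\ \cite{Dawid}]
  A record is calibrated if for every infinite rule $\sigma$ and every
  letter $u$,
  \begin{align}
    \lim_{n\to\infty}\frac1{S_\sigma(n)}\sum_{t=1}^n
    \sigma_t\bigl[\ind{x_t=u}-r_t(u)\bigr]=0.
  \end{align}
  If in addition all forecasts are equal, then $x$ is called a
  collective.
\end{Definition}

\begin{Proposition}
  \label{propCalibration}
  A record is calibrated if and only if $a_\sigma=0$ for all infinite
  rules $\sigma$.
\end{Proposition}
\begin{proof}
  If the advantages vanish, use the constant predictors $\{u\}$ and
  $\X\setminus\{u\}$. Conversely, $A_\sigma(f,n)$ is the sum over $u\in\X$
  of $A_{\tau}(\{u\},n)$, where $\tau_t=\sigma_t\ind{u\in f_t}$. Such a
  term is $o(S_\sigma(n))$ if $\tau$ is infinite, and it is bounded
  otherwise.
\end{proof}

The \emph{fair-coin record} of a binary sequence $x$ has all forecasts
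equal to $(1/2,1/2)$. Following \cite{FL}, we define the
unpredictability
\begin{align}
  u(x):=\inf_f\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\ind{x_t\notin f_t},
\end{align}
where $f$ runs over guessers. On this record the sets $\emptyset$ and
$\X$ contribute nothing to $A(f,n)$. So $A(f,n)$ is the average of its
values for the two guessers that replace these sets by $\{0\}$ and by
$\{1\}$, respectively. It follows that
\begin{align}
  \label{FairCoin}
  a=\tfrac12-u(x)\qquad\text{on the fair-coin record}.
\end{align}

\subsection{Sorts of randomness}
\label{secRandomness}

A \emph{bet} against a forecast $r$ is a function $b$ on $\X$ with
positive rational values and $r(b)=1$. A \emph{gambler} consists of a
positive rational initial capital $M_0$ and a total computable function
that maps $(H_n,y_1^{n-1})$ to a bet $b_n$ against $r_n$. Its capital is
\begin{align}
  M(y_1^n):=M_0\prod_{t=1}^n b_t(y_t).
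\end{align}
We identify gamblers with their capitals. A finite combination of
gamblers with positive rational coefficients is a gambler, whose bet is
the average of their bets weighted by the current capitals.

\begin{Definition}[prequential randomness]
  A sequence $y\in\X^{\mathbb{N}}$ is prequentially random for a given
  record if $\sup_n M(y_1^n)<\infty$ for every gambler $M$.
\end{Definition}

For $y=x$ this is a computable form of the martingale criterion of
\cite{DV}. For other $y$, the original outcomes serve as online side
information, cf.\ \cite{CSVV}.

\emph{Partial} rules, predictors, and scores are given by partial
computable functions that halt on all histories of the given record. We
write $a^*$ for the analogue of $a$ defined with partial predictors.
Proposition \ref{propRounding} holds for partial scores and $a^*$ with
the same proof. A \emph{partial gambler} may fail to halt anywhere. It
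succeeds on $y$ if all its bets along $y$ are defined and its capital is
unbounded. We call $y$ \emph{partially prequentially random} if no
partial gambler succeeds on it.

For a fair coin we also use the classical notions, see \cite{DH,Nies}.
We denote by $\cl{SR}$, $\cl{CR}$, $\cl{PCR}$, $\cl{KLR}$, and
$\cl{MLR}$ the sets of Schnorr, computably, partial computably,
Kolmogorov-Loveland, and Martin-L\"of random sequences. The sets
$\cl{CR}$ and $\cl{PCR}$ are defined by total and partial gamblers who
see only $y_1^{n-1}$. Hence a sequence that is prequentially random for
some fair-coin record lies in $\cl{CR}$, and a partially prequentially
random one lies in $\cl{PCR}$. We denote by $\cl{CS}$, $\cl{MWC}$, and
$\cl{KLS}$ the sets of Church, Mises-Wald-Church, and
Kolmogorov-Loveland stochastic sequences. These are the fair-coin
collectives with respect to total, partial, and non-monotonic selection
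rules. The standard inclusions are
\begin{gather}
  \cl{MLR}\subset\cl{KLR}\subset\cl{PCR}\subset\cl{CR}\subset\cl{SR},
  \nonumber\\
  \label{Inclusions}
  \cl{KLR}\subset\cl{KLS},\qquad\cl{PCR}\subset\cl{MWC},\qquad
  \cl{CR}\subset\cl{CS}.
\end{gather}

\subsection{Known results}
\label{secKnown}

The following facts are used only in the applications. Let $C$ be the
plain Kolmogorov complexity, and let
$\dim(x):=\liminf_n C(x_1^n)/n$ be the effective dimension of a binary
sequence.

\begin{Proposition}[dimension one]
  \label{propDimension}
  Every $x\in\cl{KLS}$ has $\dim(x)=1$ \cite{MMNRS}. Moreover,
  $\dim(x)=1$ if and only if $d(x,y)=0$ for some $y\in\cl{MLR}$
  \cite[Theorem 1.7]{GMSW}.
\end{Proposition}

\begin{Proposition}[compressible random sequences, see \cite{Merkle}]
  \label{propCompressible}
  There is $x\in\cl{CR}$ such that, for every computable non-decreasing
  unbounded function $h$, we have $C(x_1^n|n)<h(n)$ for almost all $n$.
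  There is also a sequence in $\cl{PCR}$ of effective dimension zero.
\end{Proposition}

Let $P$ be a stationary ergodic measure with entropy rate $h_P$ and
unpredictability rate
$u_P:=\lim_k\mathbf{E}[1-\max_u P(u|X_1^k)]$. Let $s$ be a
representation of $P$, which is an oracle for its cylinder
probabilities. A point is called $1$-$(s,P)$-random if it is
Martin-L\"of random for $P$ relative to $s$. We use only its
coordinates with positive indices. A computable measure $R$ is
\emph{$1$-universal} if $-\frac1n\log_2R(x_1^n)\to h_P$ on these points
for all such $P$ and $s$.

\begin{Proposition}[\mbox{\cite[Proposition 6 and Theorems 3, 5, 12]{DS}}]
  \label{propErgodic}
  Let $P$ be stationary ergodic and let $x$ be $1$-$(s,P)$-random.
  \begin{enumerate}
  \item The frequency of each string $w$ in $x$ tends to $P(w)$.
  \item Each $s$-computable measure $Q$ satisfies
    $\liminf_n-\frac1n\log_2Q(x_1^n)\ge h_P$.
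  \item Each $s$-computable guess of $x_n$ from $x_1^{n-1}$ has lower
    error rate at least $u_P$.
  \end{enumerate}
  Moreover, the PPM measure is $1$-universal, and its conditional
  probabilities are positive rationals that can be computed exactly.
\end{Proposition}

\section{Main results}
\label{secMain}

We first defeat one gambler and then all of them. The later subsections
draw consequences and extend the method to partial strategies.

\subsection{Editing against a single gambler}
\label{secEditing}

The basic step is an online procedure that keeps the capital of a
gambler low. Before it sees an outcome, it publishes a score. Up to a
sublinear term, each of its edits is paid for by the success of this
score on the original outcomes.

\begin{Proposition}[online editing]
  \label{propEditing}
  For each integer $j\ge2$ there are an algorithm and a non-decreasing
  function $e_j(n)=o(n)$ with the following property. At step $t$ the
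  algorithm reads a forecast $r_t$ and a bet $b_t$ against it, and
  outputs $\phi_t:\X\to[0,1]\cap\mathbb{Q}$. Then it reads $x_t$ and
  outputs $y_t$. For all inputs, which may depend on earlier outputs,
  and all $n$,
  \begin{align}
    \label{EditCapital}
    \prod_{t=1}^n b_t(y_t)&\le\exp(2^{1-j}),
    \\
    \label{EditCost}
    \sum_{t=1}^n\ind{x_t\ne y_t}
    &\le\sum_{t=1}^n\bigl[\phi_t(x_t)-r_t(\phi_t)\bigr]+e_j(n).
  \end{align}
\end{Proposition}
\begin{proof}
  Divide time into rounds $k=j,j+1,\ldots$, where round $k$ has $2^k$
  steps. During round $k$, let $m$ be the product of the factors
  $b_t(y_t)$ over the completed steps of this round. Call
  $p:=1+2^{-k}-m$ the reserve. It starts at $2^{-k}$, and we will keep it
  positive. This yields (\ref{EditCapital}) because
  $\prod_{k\ge j}(1+2^{-k})\le\exp(2^{1-j})$.

  Consider a step $t$ of round $k$ with $p>0$. Outputting a letter $u$
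  multiplies the reserve by
  \begin{align}
    \rho(u):=\frac{1+2^{-k}-m\,b_t(u)}{p}.
  \end{align}
  Since $r_t(\rho)=1$, we have $\rho^*:=\max_u\rho(u)\ge1$. Define
  $\phi_t(u)\in[0,1]$ by
  \begin{align}
    \label{ScoreDef}
    \rho^*\Bigl(1-\frac{\phi_t(u)}k\Bigr)
    =\max\Bigl\{\rho(u),\,\rho^*\Bigl(1-\frac1k\Bigr)\Bigr\}.
  \end{align}
  If $\rho(x_t)\ge\rho^*(1-1/k)$, output $y_t:=x_t$. Otherwise let $y_t$
  be the first letter that maximizes $\rho$. The new reserve
  $p'=p\rho(y_t)$ is positive. With $z_t:=\ind{x_t\ne y_t}$, in both cases
  \begin{align}
    \frac{p'}{p}\Bigl(1-\frac1k\Bigr)^{z_t}
    =\rho^*\Bigl(1-\frac{\phi_t(x_t)}k\Bigr)
    \ge\frac{1-\phi_t(x_t)/k}{1-r_t(\phi_t)/k}.
  \end{align}
  The inequality holds because averaging (\ref{ScoreDef}) with respect
  to $r_t$ gives $\rho^*(1-r_t(\phi_t)/k)\ge1$. Taking logarithms and
  applying (\ref{Log}), we obtain
  \begin{align}
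    z_t\le\phi_t(x_t)-r_t(\phi_t)+\frac1k+k\ln\frac{p'}p.
  \end{align}
  The reserve never exceeds $1+2^{-k}$. So over any initial part of the
  round the last terms add up to at most $k\ln(2^k+1)\le k(k+1)$. If
  $k(t)$ denotes the round of step $t$, then (\ref{EditCost}) holds with
  $e_j(0):=0$ and
  \begin{align}
    e_j(n):=\sum_{t=1}^n\frac1{k(t)}+\sum_{k=j}^{k(n)}k(k+1).
  \end{align}
  This is $o(n)$ since $k(n)\to\infty$ and
  $k(n)\le\max\{j,1+\log_2n\}$.
\end{proof}

\subsection{Distance to randomness}
\label{secDistance}

One inequality in (\ref{Identity}) is a law of large numbers.

\begin{Proposition}[lower bound]
  \label{propLower}
  If $y$ is prequentially random, then $d_\sigma(x,y)\ge a_\sigma$ for
  every infinite rule $\sigma$. If $y$ is partially prequentially random,
  then $d(x,y)\ge a^*$.
\end{Proposition}
\begin{proof}
  Given a predictor $f$, put
  $B_n:=\sum_{t\le n}\sigma_t[\ind{y_t\in f_t}-r_t(f_t)]$. For a rational
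  $\eta\in(0,1/2]$, consider the gambler with initial capital $1$ and bets
  \begin{align}
    \label{Tilt}
    b_t(u):=1+\eta\sigma_t\bigl[\ind{u\in f_t}-r_t(f_t)\bigr].
  \end{align}
  By (\ref{Log}), the logarithm of its capital is at least
  $\eta B_n-\eta^2S_\sigma(n)$. The capital is bounded and $\eta$ is
  arbitrary, so $\limsup_nB_n/S_\sigma(n)\le0$. It remains to note that
  $A_\sigma(f,n)\le Z_\sigma(y_1^n)+B_n$. If $f$ is a partial predictor,
  then the bets (\ref{Tilt}) are defined along every $y$, and the same
  argument applies.
\end{proof}

For the opposite inequality we will change the editing procedure
infinitely often. Proposition \ref{propRounding} bounds the cost of each
procedure only eventually, and the transient period depends on the
moment of the change. The next statement provides moments at which no
transient occurs.

\begin{Proposition}[switching]
  \label{propSwitching}
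  Let $\Sigma$ be a finite set of infinite rules and let $\epsilon>0$.
  Let $\phi$ be a score, and let $(\phi^N)_{N\ge1}$ be uniformly
  computable scores with $\phi^N_t=\phi_t$ for $t\le N$. Then for
  infinitely many $N$,
  \begin{align}
    A_\sigma(\phi^N,n)\le(a_\sigma+\epsilon)S_\sigma(n)
    \qquad\text{for all $\sigma\in\Sigma$ and all $n>N$}.
  \end{align}
\end{Proposition}
\begin{proof}
  Fix rationals $q_\sigma\in(a_\sigma,a_\sigma+\epsilon)$. Call $n>N$ an
  \emph{alarm} for $N$ if $A_\sigma(\phi^N,n)>q_\sigma S_\sigma(n)$ for
  some $\sigma\in\Sigma$. This can be decided from $H_{n+1}$. If the claim
  fails, then there is $n_0$ such that every $N>n_0$ has an alarm.

  For $k\ge1$, let $N_k$ be the least $N>n_{k-1}$ such that
  $S_\sigma(N)\ge kn_{k-1}$ for all $\sigma\in\Sigma$, and let $n_k$ be the
  first alarm for $N_k$. Put $\chi_t:=\phi_t^{N_k}$ if $N_k<t\le n_k$ for
  some $k$, and $\chi_t:=\phi_t$ otherwise. Which case applies can be
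  computed from $H_t$. On other records one of the phases may last
  forever, but the algorithm still halts at each step. Thus $\chi$ is a
  score.

  We have $\chi_t=\phi^{N_k}_t$ for $n_{k-1}<t\le n_k$, and each term of
  $A_\sigma$ lies in $[-1,1]$. Hence for each $k$ there is
  $\sigma\in\Sigma$ with
  \begin{align}
    A_\sigma(\chi,n_k)>q_\sigma S_\sigma(n_k)-2n_{k-1}
    \ge(q_\sigma-2/k)S_\sigma(n_k).
  \end{align}
  Some $\sigma$ occurs for infinitely many $k$, contrary to Proposition
  \ref{propRounding} (rounding).
\end{proof}

We can now prove the central result of the paper.

\begin{Theorem}[distance equals advantage]
  \label{theoMain}
  For every record there is a prequentially random sequence $y$ such that
  \begin{align}
    d_\sigma(x,y)=a_\sigma\qquad\text{for every infinite rule $\sigma$}.
  \end{align}
  No prequentially random sequence is closer to $x$ along any infinite
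  rule.
\end{Theorem}
\begin{proof}
  By Proposition \ref{propLower} (lower bound), it suffices to achieve
  $d_\sigma(x,y)\le a_\sigma$. List all gamblers as $M_1,M_2,\ldots$ and
  all infinite rules as $\sigma^1,\sigma^2,\ldots$. These lists need not be
  effective. Put $\Sigma_j:=\{\sigma^1,\ldots,\sigma^j\}$. An
  \emph{editor} is a total computable function that maps $(H_n,x_n)$ to a
  letter.

  For $j\ge0$ we construct an editor $E_j$, a score $\psi^j$, a gambler
  $G_j$, and a time $N_j$. Let $y^{[j]}$ be the output of $E_j$ on our
  record, and let $y^{[j]}(n)$ be its prefix of length $n$. We will have
  \begin{align}
    \label{InvCapital}
    G_j(y^{[j]}(n))&\le\exp(2-2^{1-j})&&\text{for } n\ge N_j,
    \\
    \label{InvScore}
    Z_\sigma(y^{[j]}(n))&\le A_\sigma(\psi^j,n)+o(S_\sigma(n))
    &&\text{for }\sigma\in\Sigma_j,
  \end{align}
  and, when $j\ge1$,
  \begin{align}
    \label{InvDistance}
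    Z_\sigma(y^{[j]}(n))\le(a_\sigma+1/j)S_\sigma(n)
    \qquad\text{for }\sigma\in\Sigma_{j-1},\ n>N_j.
  \end{align}
  We start with $y^{[0]}=x$, $\psi^0=0$, $G_0=1$, and $N_0=0$.

  Let $j\ge1$. For each $N$ we define a trial editor $E^N$ and a score
  $\phi^N$. Up to time $N$ they copy $E_{j-1}$ and $\psi^{j-1}$. At time
  $N$ they compute the rational $\alpha>0$ for which
  $\alpha M_j=2^{-j}G_{j-1}$ on the string output so far, and they form
  the gambler $G:=G_{j-1}+\alpha M_j$. Each time $t>N$ is assigned to one
  of $2^j$ cells according to the pattern
  $(\sigma^1_t,\ldots,\sigma^j_t)$. Each cell runs its own copy of the
  algorithm of Proposition \ref{propEditing} (online editing) with
  parameter $2j+1$. The copy in charge of time $t$ receives $r_t$, the
  current bet of $G$, and $x_t$. It supplies $\phi^N_t$ and the next
  edited letter. Both $E^N$ and $\phi^N$ are computable uniformly in $N$.
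  Let $y^N(n)$ denote the first $n$ letters output by $E^N$.

  By (\ref{EditCapital}), the cells together multiply the capital of $G$
  by at most $\exp(2^j\cdot2^{-2j})$. So for $n\ge N\ge N_{j-1}$,
  \begin{align}
    \label{TrialCapital}
    G(y^N(n))\le\exp(2^{-j})(1+2^{-j})\exp(2-2^{2-j})\le\exp(2-2^{1-j}).
  \end{align}
  After time $N$, the moments selected by a rule $\sigma\in\Sigma_j$ form
  a union of cells. Adding (\ref{EditCost}) over these cells gives, for
  $n>N$,
  \begin{align}
    \label{TrialCost}
    &Z_\sigma(y^N(n))-A_\sigma(\phi^N,n)
    \nonumber\\
    &\qquad\le
    \bigl[Z_\sigma(y^{[j-1]}(N))-A_\sigma(\psi^{j-1},N)\bigr]
    +2^je_{2j+1}(S_\sigma(n)).
  \end{align}

  Suppose that $\sigma\in\Sigma_{j-1}$. By (\ref{InvScore}) for $j-1$, the
  bracket is at most $o(S_\sigma(N))$. Since $S_\sigma$ is non-decreasing
  and unbounded, for all large $N$ the right-hand side of
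  (\ref{TrialCost}) is at most $S_\sigma(n)/(2j)$ for all $n>N$. By
  Proposition \ref{propSwitching} (switching), we can choose such an
  $N=N_j>N_{j-1}$ for which also
  $A_\sigma(\phi^N,n)\le(a_\sigma+1/(2j))S_\sigma(n)$ for all
  $\sigma\in\Sigma_{j-1}$ and $n>N$. Let $\alpha_j$ be the corresponding
  value of $\alpha$ on our record, and put
  \begin{align}
    E_j:=E^{N_j},\qquad\psi^j:=\phi^{N_j},\qquad
    G_j:=G_{j-1}+\alpha_jM_j.
  \end{align}
  Then (\ref{InvDistance}) holds by the choice of $N_j$, and
  (\ref{InvCapital}) holds by (\ref{TrialCapital}). Finally,
  (\ref{InvScore}) follows from (\ref{TrialCost}), since the bracket is
  now a constant.

  Let $y$ be the limit of the sequences $y^{[j]}$. For $N_j<n\le N_{j+1}$
  we have $y_1^n=y^{[j]}(n)$. Hence (\ref{InvCapital}) gives
  $\alpha_iM_i(y_1^n)\le e^2$ for all $n>N_i$, so $y$ is prequentially
  random. Likewise (\ref{InvDistance}) gives $d_\sigma(x,y)\le a_\sigma$
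  for every infinite rule.
\end{proof}

The proof uses very little about the class of strategies.

\begin{Theorem}[oracles and polynomial time]
  \label{theoResources}
  Theorem \ref{theoMain} remains true if rules, predictors, and gamblers
  are all taken to be computable with a fixed oracle. It also remains
  true if they are all taken to be computable in time polynomial in the
  bit length of their input.
\end{Theorem}
\begin{proof}
  All constructions relativize. For polynomial time, we restrict scores
  and editors in the same way and check the strategies that were
  constructed. Those in Propositions \ref{propRounding} and
  \ref{propLower} clearly run in polynomial time. At stage $j$, the
  editor $E^N$ and the score $\phi^N$ call finitely many fixed strategies
  on each prefix of the input. The capitals of $M_1,\ldots,M_j$ are
  products of at most $n$ rationals of polynomial length, so the bets of
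  $G$ have polynomial length. The quantity $m$ in each cell is a product
  of at most $n$ values of such bets. Thus the running time is bounded
  by a polynomial that does not depend on $N$. The score $\chi$ of
  Proposition \ref{propSwitching} evaluates polynomially many of these
  values and compares their sums with fixed rational multiples of
  integers.
\end{proof}

\subsection{Collectives and unpredictable sequences}
\label{secCollectives}

Combining Theorem \ref{theoMain} with Proposition \ref{propCalibration},
whose proof also works with an oracle and in polynomial time, we obtain
the description announced in the introduction.

\begin{Theorem}[structure of collectives]
  \label{theoCollectives}
  A record is calibrated if and only if there is a prequentially random
  sequence $y$ such that $d_\sigma(x,y)=0$ for every infinite rule
  $\sigma$. The same holds with an oracle and in polynomial time. In
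  particular, every Church stochastic sequence differs from some
  computably random sequence on a set of moments that has frequency
  zero along every infinite rule.
\end{Theorem}

By (\ref{FairCoin}), the least frequency of edits that makes a binary
sequence $x$ prequentially random for its fair-coin record is exactly
$1/2-u(x)$. If the gamblers do not see $x$, we are left with an
inequality, which cannot be improved.

\begin{Theorem}[unpredictability and computable randomness]
  \label{theoBinary}
  For every binary sequence $x$ there is $y\in\cl{CR}$ with
  $d(x,y)\le1/2-u(x)$. For each $\theta\in[0,1/2]$ there is $x$ with
  $u(x)=\theta$ such that $d(x,y)\ge1/2-\theta$ for all $y\in\cl{CR}$.
\end{Theorem}
\begin{proof}
  The first claim follows from Theorem \ref{theoMain} and
  (\ref{FairCoin}). For the second, let $x$ be a Martin-L\"of random point
  of independent tosses of a coin with bias $\theta$. By Proposition
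  \ref{propErgodic}, the frequency of ones in $x$ is $\theta$ and
  $u(x)=\theta$. The frequency of ones in any $y\in\cl{CR}$ is $1/2$.
\end{proof}

For varying forecasts, it matters that they are not recomputed from the
edited outcomes. To see this, let $P$ be the binary measure under which
$X_1$ is fair and, independently for $n\ge2$, we have $X_n\ne X_{n-1}$
with probability $n^{-2}$. Let $x$ change its value exactly at the times
$2^k$, and put $r_n:=P(\cdot|x_1^{n-1})$. Then
$A(f,n)\le\sum_{t\le n}(1-r_t(x_t))=o(n)$, so $a=0$. Yet the $P$-random
points, even in the sense of Schnorr, are eventually constant, and so
they lie at distance at least $1/2$ from $x$.

\subsection{Partial strategies}
\label{secPartial}

The proof of Theorem \ref{theoMain} does not work for partial gamblers.
A trial editor may lead a gambler to a string on which it diverges, and
then the associated score is undefined on the record. We will instead
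work inside trees on which all the relevant bets exist.

Say that a partial gambler is \emph{active} at a string $v$ if its bets
at times $1,\ldots,|v|+1$ are defined along $v$. For a partial gambler
$G$, a rational $\epsilon\in(0,1]$, and a string $w$, let
$\T(G,\epsilon,w)$ be the set of strings $v\succeq w$ such that
\begin{align}
  G(v')\text{ is defined},\quad G(v')<1,\quad Z(v')\le\epsilon|v'|
  \qquad\text{whenever } w\preceq v'\preceq v.
\end{align}
A \emph{path} of this tree is an infinite sequence whose prefixes of
length at least $|w|$ all belong to it. If the tree is non-empty and $G$
is active at all its nodes, then membership of $v$ can be decided from
the first $|v|$ steps of our record. Indeed, we walk along $v$ from $w$
and call $G$ only at strings already known to be nodes.

\begin{Proposition}[safe nodes]
  \label{propSafe}
  Suppose that $a^*=0$. Let partial gamblers $G$ and $M$ be active at all
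  nodes of a non-empty tree $\T=\T(G,\epsilon,w)$, and let $c\in(0,1)$ be
  rational. Then there are $\delta>0$ and $N$ such that each $v\in\T$ with
  \begin{align}
    \label{Safe}
    |v|\ge N,\qquad G(v)\le c,\qquad Z(v)\le\delta|v|
  \end{align}
  is a prefix of a path $y$ of $\T$ such that $d(x,y)=0$ and
  $\sup_{n\ge|v|}(G+\alpha M)(y_1^n)<1$ for some rational $\alpha>0$.
\end{Proposition}
\begin{proof}
  Fix $j\ge2$ such that $c':=\frac12(1+c)\exp(2^{1-j})<1$. For $v\in\T$
  with $G(v)\le c$, put $\alpha:=(1-c)/(2M(v))$. Extend $v$ by the
  algorithm of Proposition \ref{propEditing} (online editing), applied to
  the bets of $G+\alpha M$, and stop if the current string leaves $\T$.
  Let $\phi^v_t$ be its score at the times $t$ at which it makes a step,
  and let $\phi^v_t:=0$ at other times. For all remaining strings $v$, put
  $\phi^v:=0$. For each step $n$ that is made, including a possible last
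  one, the extension $y_1^n$ satisfies
  \begin{align}
    \label{SafeCost}
    (G+\alpha M)(y_1^n)\le c',\qquad
    Z(y_1^n)\le Z(v)+A(\phi^v,n)+e_j(n).
  \end{align}

  We combine these scores by the multiplicative weights of \cite{CMS}.
  For a string $v$ of length $m$, put
  \begin{align}
    \pi(v):=\Bigl[(m+1)^2(m+2)\binom{m}{Z(v)}(D-1)^{Z(v)}\Bigr]^{-1}.
  \end{align}
  The strings of length $m$ have total weight $1/((m+1)(m+2))$. So all
  weights add up to $1$, and the strings of length at least $t$ have total
  weight $1/(t+1)$. For a rational $\eta\in(0,1/2]$, define
  \begin{gather}
    W_n(v):=\pi(v)\prod_{t=1}^n
    \Bigl(1+\eta\bigl[\phi^v_t(x_t)-r_t(\phi^v_t)\bigr]\Bigr),
    \qquad W_n:=\sum_vW_n(v),
    \\
    \bar\phi_t:=\frac1{W_{t-1}}\sum_{|v|<t}W_{t-1}(v)\,\phi^v_t.
  \end{gather}
  Since $\phi^v_t=0$ for $t\le|v|$, both $W_{t-1}$ and $\bar\phi_t$ can be
  computed from $H_t$ on our record. Thus $\bar\phi$ is a partial score,
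  and $A(\bar\phi,n)\le o(n)$ because $a^*=0$. We have $W_0=1$ and
  $W_t=W_{t-1}(1+\eta[\bar\phi_t(x_t)-r_t(\bar\phi_t)])$. Hence
  $W_n(v)\le W_n$ and (\ref{Log}) yield, for all $v$ and $n$,
  \begin{align}
    \label{Regret}
    A(\phi^v,n)\le A(\bar\phi,n)+\eta n+\frac1\eta\ln\frac1{\pi(v)}.
  \end{align}

  If $|v|\le n$ and $Z(v)\le\delta|v|$ with $\delta\le1/2$, then
  $\ln(1/\pi(v))\le\gamma(\delta)n+3\ln(n+2)$, where
  $\gamma(\delta):=-\delta\ln\delta-(1-\delta)\ln(1-\delta)+\delta\ln D$.
  Take $\eta:=\epsilon/4$, and take $\delta$ so small that
  $\delta+\gamma(\delta)/\eta\le\epsilon/2$. By (\ref{SafeCost}) and
  (\ref{Regret}), we get $Z(y_1^n)\le\frac34\epsilon n+o(n)$, where the last
  term does not depend on $v$. So for $N$ large enough, the extension of a
  node satisfying (\ref{Safe}) never leaves $\T$ and defines a path $y$.
  Finally, for this fixed $v$, the same two inequalities give
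  $d(x,y)\le\eta$ for every rational $\eta\in(0,1/2]$.
\end{proof}

\begin{Theorem}[partial strategies]
  \label{theoPartial}
  A record satisfies $a^*=0$ if and only if there is a partially
  prequentially random sequence $y$ with $d(x,y)=0$.
\end{Theorem}
\begin{proof}
  One direction is Proposition \ref{propLower} (lower bound). For the
  other, assume that $a^*=0$. Call $(G,\epsilon,w)$ a \emph{condition} if
  $G$ is active at all nodes of $\T=\T(G,\epsilon,w)$ and this tree has a
  path $y$ with $d(x,y)=0$ and $\sup_{n\ge|w|}G(y_1^n)<1$. The constant
  gambler $1/2$, the number $\epsilon=1$, and the empty string form a
  condition, as witnessed by $x$.

  We claim that for every condition and every partial gambler $M$ there is
  a condition $(G',\epsilon',w')$ with $\epsilon'\le\epsilon/2$ and
  $|w'|>|w|$, whose tree is contained in $\T$ and has no path on which $M$
  succeeds. Let $y$ witness the given condition, and choose a rational $c$
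  with $\sup_{n\ge|w|}G(y_1^n)<c<1$. Apply Proposition \ref{propSafe} (safe
  nodes) to $G$ and a constant gambler. We may take $\delta\le\epsilon/2$
  rational and $N>|w|$. Call a node of $\T$ safe if it satisfies
  (\ref{Safe}).

  Suppose first that $M$ is not active at some safe node $v$. Let $y'$ be
  the path through $v$ given by the proposition. Choose a prefix
  $w'\succeq v$ of $y'$ such that every prefix $v'\succeq w'$ of $y'$ has
  $Z(v')\le\epsilon|v'|/2$. Then $(G,\epsilon/2,w')$ is as required, since
  $M$ diverges along every extension of $v$.

  Suppose now that $M$ is active at all safe nodes. Choose a prefix $w_0$
  of $y$ such that $|w_0|\ge N$ and $Z(y_1^n)\le\delta n$ for all
  $n\ge|w_0|$. All nodes of $\T_0:=\T(G/c,\delta,w_0)$ are safe nodes of
  $\T$, so both $G$ and $M$ are active at them. Moreover, $y$ is a path of
  $\T_0$ along which $G/c$ stays below some rational $c_0<1$. Apply
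  Proposition \ref{propSafe} to $G/c$, $M$, $\T_0$, and $c_0$. Since
  $d(x,y)=0$, a sufficiently long prefix $v$ of $y$ meets its
  requirements. We obtain a weight $\alpha$ and a path which witnesses
  that $(G/c+\alpha M,\delta,v)$ is a condition. Its tree is contained in
  $\T_0$, and $M<1/\alpha$ at all its nodes. This proves the claim.

  Apply the claim to all partial gamblers in turn. The strings $w$ converge
  to a sequence that is a path of every tree obtained. No partial gambler
  succeeds on it, and its distance from $x$ is zero because the numbers
  $\epsilon$ tend to zero.
\end{proof}

This theorem is weaker than Theorem \ref{theoMain} in two respects. We do
not know whether the least distance equals $a^*$ when $a^*>0$, nor
whether the edits can be made negligible along all partial selection
rules.

\subsection{Randomness modulo density zero}
\label{secThree}

For a set $\mathcal{C}$ of binary sequences, let $[\mathcal{C}]$ be the
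set of all $x$ such that $d(x,y)=0$ for some $y\in\mathcal{C}$. After
this closure, each of the three notions of stochasticity coincides with
the respective notion of gambling. The last two equalities below come
from \cite{MMNRS,GMSW}.

\begin{Theorem}[three classes]
  \label{theoThree}
  We have
  \begin{align}
    \{x:u(x)=1/2\}&=[\cl{CS}]=[\cl{SR}]=[\cl{CR}]
    \nonumber\\
    &\supsetneq[\cl{MWC}]=[\cl{PCR}]
    \nonumber\\
    &\supsetneq[\cl{KLS}]=[\cl{KLR}]=[\cl{MLR}].
  \end{align}
\end{Theorem}
\begin{proof}
  We use inclusions (\ref{Inclusions}) and the triangle inequality for $d$
  throughout. If $x\in\cl{CS}$, then $u(x)=1/2$ by Proposition
  \ref{propCalibration}. The same holds for $x\in\cl{SR}$, since under the
  uniform measure the errors of a guesser are independent fair bits, and
  Hoeffding's inequality yields a Schnorr test. If $u(x)=1/2$, then
  $x\in[\cl{CR}]$ by Theorem \ref{theoBinary}.

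  To complete the first line, suppose that $u(x)<1/2$ and $d(x,y)=0$. The
  bets (\ref{Tilt}) with a small $\eta$ give a computable fair-coin
  martingale $M$ such that $M(x_1^n)\ge e^{\beta n}$ infinitely often, for
  some $\beta>0$. For a rational $\epsilon\in(0,1)$, the function
  \begin{align}
    M'(v):=\sum_{|w|=|v|}M(w)\prod_{t=1}^{|v|}
    \epsilon^{\ind{w_t\ne v_t}}(1-\epsilon)^{\ind{w_t=v_t}}
  \end{align}
  is also a computable martingale, and
  $M'(y_1^n)\ge M(x_1^n)\epsilon^{o(n)}(1-\epsilon)^n$. For a small
  $\epsilon$ this is unbounded, so $y\notin\cl{CR}$.

  If $x\in\cl{MWC}$, then its fair-coin record has $a^*=0$ by the argument
  of Proposition \ref{propCalibration}. Hence $x\in[\cl{PCR}]$ by Theorem
  \ref{theoPartial}. By Proposition \ref{propDimension}, the three sets in
  the last line equal $\{x:\dim(x)=1\}$. By Proposition
  \ref{propCompressible}, they do not contain $\cl{PCR}$.

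  It remains to separate the first two lines. Take $x\in\cl{CR}$ from
  Proposition \ref{propCompressible} and any $y$ with $d(x,y)=0$. We will
  construct a partial guesser for $y$. Put $L_k:=4^{k^2}$ and
  $h(n):=\lfloor\log_2k\rfloor$ for $L_{k-1}<n\le L_k$. A
  \emph{$k$-candidate} is a string $w$ of length $L_k$ with
  $C(w|L_k)<h(L_k)$. There are fewer than $k$ of them, and they can be
  enumerated given $k$. For all large $k$, the string $x_1^{L_k}$ is a
  $k$-candidate, and $x$ and $y$ differ in at most $m/10$ of the first $m$
  places for each $m\ge L_{k-1}$. The guesser acts arbitrarily until $k$ is
  this large.

  The interval $(L_{k-1},L_k]$ splits into $2k-1$ rounds of the form
  $(n,4n]$. At the start of a round, the guesser searches for a
  $k$-candidate that differs from $y$ in at most $m/10$ of the first $m$
  places for each $m\in[L_{k-1},n]$. The search halts, and the guesser
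  follows this candidate during the round. A candidate that errs more than
  $4n/10$ times in the round is never chosen again. Hence for each large
  $k$ some round has at most $4n/10$ errors, and at its end the overall
  error rate is at most $(n+4n/10)/(4n)=0.35$. Thus the fair-coin record of
  $y$ has $a^*>0$, so $y\notin\cl{MWC}$. Therefore $x\notin[\cl{MWC}]$.
\end{proof}

In particular, $\cl{CR}$ cannot be replaced by $\cl{PCR}$ in Theorem
\ref{theoBinary}, and Theorem \ref{theoPartial} cannot be strengthened to
yield a Martin-L\"of random sequence.

\subsection{Universal coding and the PPM measure}
\label{secCoding}

Finally, we return to the setting of \cite{DS}. Positive forecasts define
a code of length $-\sum_{t\le n}\log_2r_t(x_t)$. A \emph{rival} is a total
computable function that maps $H_n$ to a forecast $q_n$. We say that the
record is \emph{optimally coded} if for every rival,
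\begin{align}
  \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\ln\frac{q_t(x_t)}{r_t(x_t)}\le0.
\end{align}
Extracting good predictions from a bound on likelihood ratios is a
classical idea, cf.\ \cite{Vovk}. Theorem \ref{theoMain} lets us say
exactly what optimal coding amounts to.

\begin{Theorem}[optimal coding]
  \label{theoCoding}
  A record with positive forecasts is optimally coded if and only if
  $d(x,y)=0$ for some prequentially random $y$ and
  \begin{align}
    \label{Tails}
    \lim_{L\to\infty}\limsup_{n\to\infty}\frac1n\sum_{t=1}^n
    \bigl(-\ln r_t(x_t)-L\bigr)^+=0.
  \end{align}
  In that case, for each guesser $f$, naming the first letter that
  maximizes $r_t$ makes at most $o(n)$ more errors than $f$ by time $n$.
  All this holds also with a fixed oracle.
\end{Theorem}
\begin{proof}
  By Theorem \ref{theoMain}, such a sequence $y$ exists if and only if
  $a=0$. Suppose that the record is optimally coded. For a predictor $f$,
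  take the rival $q_t:=r_tb_t$, where $b_t$ is given by (\ref{Tilt}) with
  $\sigma_t=1$. By (\ref{Log}), we obtain $\limsup_nA(f,n)/n\le\eta$ for
  each $\eta$, so $a=0$. Next, for a rational $\epsilon\in(0,1)$, the rival
  $q_t:=(1-\epsilon)r_t+\epsilon/D$ satisfies
  \begin{align}
    \ln\frac{q_t(x_t)}{r_t(x_t)}
    \ge\ln(1-\epsilon)+\Bigl(-\ln r_t(x_t)-\ln\frac D\epsilon\Bigr)^+.
  \end{align}
  Letting $\epsilon\to0$ gives (\ref{Tails}).

  Conversely, assume $a=0$ and (\ref{Tails}). Given a rival and a positive
  integer $L$, let $g_t$ be the function $\ln(q_t/r_t)$ clipped to
  $[-L,L]$. Since $e^{g_t}\le q_t/r_t+e^{-L}$, Jensen's inequality gives
  $r_t(g_t)\le e^{-L}$. The functions $(g_t+L)/(2L)$ can be approximated
  within $1/t$ by a score. So Proposition \ref{propRounding} (rounding)
  yields $\limsup_n\frac1n\sum_{t\le n}g_t(x_t)\le e^{-L}$. Now use
  $\ln(q_t/r_t)\le g_t+(-\ln r_t-L)^+$ and let $L\to\infty$.

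  For the last claim, apply $a=0$ to a guesser $f$ and to its complement.
  The number of its correct guesses is $\sum_{t\le n}r_t(f_t)+o(n)$, and
  the sum is largest when $f_t$ maximizes $r_t$.
\end{proof}

\begin{Theorem}[universal forecasts on ergodic random points]
  \label{theoErgodic}
  Let $R$ be a $1$-universal measure whose conditional probabilities are
  positive rationals that can be computed exactly, such as the PPM
  measure. Let $P$ be stationary ergodic, let $x$ be $1$-$(s,P)$-random,
  and put $r_n:=R(\cdot|x_1^{n-1})$. Then there is a sequence $y$ with
  $d(x,y)=0$ that is prequentially random for this record, even against
  gamblers with oracle $s$. Moreover, the error rate of the guesser induced
  by $R$ tends to $u_P$ on $x$.
\end{Theorem}
\begin{proof}
  The forecasts are computable from the outcomes, so each $s$-computable
  rival defines an $s$-computable measure $Q(x_1^n):=\prod_{t\le n}q_t(x_t)$.
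  By Proposition \ref{propErgodic} and the universality of $R$, the record
  is optimally coded relative to $s$. Hence Theorem \ref{theoCoding}
  provides $y$.

  For each $k$, guessing the letter that is most probable under $P$ given
  the last $k$ outcomes requires only a finite table. By Proposition
  \ref{propErgodic}, the error rate of this guesser tends to
  $\mathbf{E}[1-\max_uP(u|X_1^k)]$. By Theorem \ref{theoCoding}, the upper
  error rate of the guesser induced by $R$ is therefore at most $u_P$. Its
  lower error rate is at least $u_P$ by Proposition \ref{propErgodic}.
\end{proof}

The claim about error rates was proved in \cite{DS} under the bound
$-\log R(x_{n+1}|x_1^n)=o(\sqrt{n/\ln n})$, which we do not need for the
measures considered here. The first claim of the theorem says more. The
PPM forecaster knows nothing about $P$, and a gambler who does know $P$
may win against it. Still, changing a set of outcomes of density zero
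keeps the capital of every such gambler bounded.

\end{document}
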